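\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\CSP}{CSP}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\dn}{{\downarrow}}

\title{Constraint satisfaction problems for reducts of products\\ of free homogeneous structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a countable structure \emph{free} if it is homogeneous and finitely bounded and its age has free amalgamation. Examples are the random graph and the Henson graphs. Let $\Gamma$ be a finite signature first-order reduct of a structure built from free structures and finite structures by finitely many full products, lexicographic products and disjoint unions. We show that the constraint satisfaction problem for $\Gamma$ is in P or NP-complete, with the border predicted by the Bodirsky--Pinsker conjecture. The reduct need not define the factors, and its relations may mix them arbitrarily.

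We also show that each problem on the tractable side of this border reduces to a finite-domain problem with a cyclic polymorphism. Both results hold, more generally, for every finite signature structure that is invariant under the automorphism group of a free structure acting on a finite union of products of pairwise distinct orbits.
\end{abstract}

\section{Introduction}

\subsection{Constraint satisfaction problems}
Let $\Gamma$ be a structure in a finite relational signature. The \emph{constraint satisfaction problem} $\CSP(\Gamma)$ asks whether a given finite conjunction of atomic formulas is satisfiable in $\Gamma$. For finite $\Gamma$ it is in P or NP-complete, by the theorem of Bulatov and Zhuk~\cite{Bul,Zhuk}.

A structure is \emph{homogeneous} if the isomorphisms between its finite substructures extend to automorphisms. It is \emph{finitely bounded} if its signature is finite and its \emph{age}, the class of finite structures embedding into it, is given by finitely many forbidden substructures. A \emph{reduct} of a structure is a structure on the same domain with first-order definable relations. Bodirsky and Pinsker conjectured that the finite-domain dichotomy extends to all reducts of finitely bounded homogeneous structures~\cite{BPP}. By~\cite{BartoPinsker}, their conjecture amounts to the claim that $\CSP(\Gamma)$ is in P whenever the model-complete core of $\Gamma$ has a \emph{pseudo-Siggers polymorphism} (see Theorem~\ref{thm:BP}).

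\subsection{Free structures and their products}
Building on the case of the random graph~\cite{BP15}, Bodirsky, Martin, Pinsker and Pongr\'acz~\cite{BMPP} confirmed the conjecture for the reducts of homogeneous graphs. Their classification has two halves, proved separately: the Henson graphs and the homogeneous equivalence relations. As the next target they proposed the finitely bounded homogeneous structures with \emph{free amalgamation}. This property says that two members of the age can be glued over any common substructure, possibly empty, without identifying further points or adding tuples to relations. We call such structures \emph{free}.

Free structures generalize only the first half of~\cite{BMPP}, since they have no non-trivial definable equivalence relation on any orbit. The graphs of the second half are lexicographic products. To contain both halves, one should therefore close the free structures under products.

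The \emph{full product} of two structures has the Cartesian product as its domain. It carries the relations of each factor, including equality, in the respective coordinate. The \emph{lexicographic product} is the reduct in which the relations of the second factor are kept only on tuples with constant first coordinate.

A classification for the factors does not by itself give one for their product. A constraint such as $E(x_1,y_1)\Rightarrow x_2=y_2$ links the edges of one factor to the equalities of the other. Moreover, a reduct may forget the coordinates partly or entirely. The earlier results closest to ours are of three kinds.
\begin{itemize}
\item For structures built from pure sets by disjoint unions and lexicographic products, the conjecture was proved by Bodor~\cite{BodorThesis}, extending the case of unary structures~\cite{BM}.
\item Full products were studied in~\cite{BJMMS}, which classifies the first-order expansions of powers of $(\mathbb Q;<)$. There the coordinates belong to the template.
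\item For single structures related to free amalgamation, dichotomies are known for the random tournament~\cite{Smooth}, for a family of homogeneous hypergraphs~\cite{MNP}, and for edge colourings with forbidden cliques~\cite{BFHP}.
\end{itemize}
We are not aware of an earlier classification even for the reducts of the product of two random graphs.

\subsection{Results}
We work in a setting that also allows generic relations between the factors.

\begin{defn}\label{def:product}
Let $\Delta$ be a free structure. A \emph{product structure over $\Delta$} is a relational structure $\Gamma$ with the following two properties.
\begin{itemize}
\item Its domain is a finite disjoint union of sets $O_1\times\dots\times O_k$, where $k\geq 0$ and $O_1,\dots,O_k$ are pairwise distinct orbits of $\Aut(\Delta)$. The same orbit may occur in several of these sets.
\item Its relations are invariant under $\Aut(\Delta)$.
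\end{itemize}
\end{defn}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite signature product structure over a free structure. Then one of the following holds.
\begin{enumerate}
\item[(1)] The model-complete core of $\Gamma$ interprets every finite structure primitively positively with parameters, and $\CSP(\Gamma)$ is NP-complete.
\item[(2)] The model-complete core of $\Gamma$ has a pseudo-Siggers polymorphism, and $\CSP(\Gamma)$ has a polynomial-time many-one reduction to the CSP of a finite structure with a cyclic polymorphism. In particular, $\CSP(\Gamma)$ is in P.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:main}
Let $\Gamma$ be a finite signature structure obtained from free structures and finite structures by finitely many full products, lexicographic products, disjoint unions and reducts. Then $\CSP(\Gamma)$ is in P or NP-complete.
\end{cor}

The question of~\cite{BMPP} is the case of a single factor. The corollary also covers all products of homogeneous graphs and, by~\cite{BodorClass}, all $\omega$-categorical monadically stable structures in a finite signature. Unlike~\cite{BMPP}, we use the finite-domain dichotomy, which is itself a special case.

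The reduction in~(2) deserves comment. Mottet, Nagy and Pinsker~\cite{MNP} found tractable reducts of the random $3$-uniform hypergraph for which the standard reduction~\cite{BM} produces an NP-complete finite-domain problem. The polymorphisms of these reducts depend on a linear order that is not part of the structure, and a new algorithm was designed for them. Theorem~\ref{thm:main} shows that a different finite template suffices.

\subsection{The strategy}
A solution of an instance carries three layers of information: the orbit of each value, the equalities between coordinates, and the relations of $\Delta$ on these coordinates. From a pseudo-Siggers polymorphism we obtain canonical functions that act non-trivially on each layer. We treat the layers in reverse order.

The method of canonical functions is that of~\cite{BPT}, and the use of a canonical function with minimal range follows~\cite{Cores}. To compare different canonizations of one polymorphism we use a variant of the cut-homotopies of Barsukov, Feller, Hadek and Perinti~\cite{BFHP}. Related arguments appear in~\cite{BM,BB}. In a product, a polymorphism may behave differently on each fibre. Our homotopies must therefore fix some coordinates, and cyclic operations are used to make different solutions agree on them.

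We must also recover the coordinates from the reduct. This rests on a lemma about finite idempotent algebras, Lemma~\ref{lem:ideal}. Its proof uses the centre argument of the absorption theorem~\cite{BK}, and it is in the spirit of the strong and stable subalgebras of~\cite{Zhuk,Brady}.

The resulting functions depend on a linear order. We remove this dependence by averaging over orders. The ``measures'' used for averaging are elements of a finite free algebra, so the finite template can guess them.

\subsection{Overview}
Section~\ref{sect:prelims} sets up notation and the Ramsey-theoretic tools. Section~\ref{sect:pol} studies polymorphisms and involves no complexity theory. Section~\ref{sect:csp} gives the reduction, and Section~\ref{sect:summary} proves the results stated above. Section~\ref{sect:outlook} describes what remains open.

\section{Preliminaries}\label{sect:prelims}

\subsection{General notational conventions}
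Throughout, $\Gamma$ is a finite signature product structure over a free structure $\Delta$. We also allow its domain to be any invariant subset of a domain as in Definition~\ref{def:product}.

The elements of $\Delta$ are called \emph{atoms}, and their orbits \emph{sorts}. The elements of $\Gamma$ are called \emph{records}, and their orbits under $\Aut(\Delta)$ \emph{labels}. A record $x$ has at most one atom $x.t$ of each sort $t$. Its label determines which sorts occur and which structure its atoms induce.

An \emph{assignment} is a map $y$ from a finite set of variables to $\Gamma$, considered up to $\Aut(\Delta)$. Its \emph{skeleton} consists of the labels of the records $y(v)$ and the equalities $y(v).t=y(v').t$ that hold. By homogeneity, an assignment is given by its skeleton and the structure induced on its atoms. It is \emph{ordered} if its atoms of each sort are linearly ordered.

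Fix $m\geq 3$ that is at least the arity of every relation of $\Gamma$, twice the arity of every relation of $\Delta$, and the size of every forbidden substructure of $\Delta$. Then any assignments on the sets of at most $m$ variables that agree on overlaps are the restrictions of a unique assignment.

The cyclic shift of a tuple $\bar y$ is written $\sigma\bar y$. An operation $c$ of arity at least two is \emph{cyclic} if $c(\bar y)=c(\sigma \bar y)$ for all $\bar y$.

\subsection{The universal-algebraic approach}
For assignments $y_1,\dots,y_n$ on the same variables, let $\gen{y_1,\dots,y_n}$ be the set of all assignments $f(\alpha_1y_1,\dots,\alpha_ny_n)$, where $f$ is a polymorphism of $\Gamma$ and $\alpha_i\in\Aut(\Delta)$. This is a closure operator. Its members satisfy every constraint that all the $y_i$ satisfy. Every assignment generated by restrictions of the $y_i$ extends to a member of $\gen{y_1,\dots,y_n}$.

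We call $y$ and $y'$ \emph{equivalent} if $\gen y=\gen{y'}$. We call $y$ \emph{minimal} if all members of $\gen y$ are equivalent to $y$.

The structure $\Gamma$ is $\omega$-categorical. It is therefore homomorphically equivalent to a unique \emph{model-complete core}, in which every endomorphism agrees with an automorphism on each finite set~\cite{Bod07}.

\begin{theorem}[\cite{BartoPinsker}]\label{thm:BP}
An $\omega$-categorical model-complete core either interprets every finite structure primitively positively with parameters, or has polymorphisms $\alpha,\beta,s$ satisfying
\[\alpha\, s(x,y,x,z,y,z)=\beta\, s(y,x,z,x,z,y).\]
In the first case, if the signature is finite, its CSP is NP-hard. In the second case $s$ is called a pseudo-Siggers polymorphism.
\end{theorem}

Every assignment that factors through a homomorphism from the core to $\Gamma$ is minimal. So $\Gamma$ has an endomorphism all of whose values on finite tuples are minimal. In the second case of Theorem~\ref{thm:BP}, composing $s$ with the homomorphisms to and from the core gives the following.
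\begin{quote}
(S)\quad $\Gamma$ has a polymorphism $s_0$ such that $s_0(x,y,x,z,y,z)$ and $s_0(y,x,z,x,z,y)$ are minimal and equivalent, for all maps $x,y,z$ from a finite set to $\Gamma$.
\end{quote}

A \emph{trivial pair} in a finite idempotent algebra consists of disjoint non-empty sets $P,Q$ such that $P\cup Q$ is a subalgebra and every operation acts on the partition $\{P,Q\}$ as a projection.

\begin{theorem}[\cite{BJ,BK,Bul,Zhuk}]\label{thm:finite}
A finite idempotent algebra $A$ without a trivial pair has a cyclic term of every prime arity $p>|A|$. The CSP of a finite structure with a cyclic polymorphism is in P.
\end{theorem}

We need two elementary additions. First, finitely many idempotent algebras of the same signature that have cyclic terms of arity $p$ have a common one. Indeed, $d(c(\bar x),c(\sigma\bar x),\dots,c(\sigma^{p-1}\bar x))$ is cyclic wherever $c$ or $d$ is.

Second, if $A$ has a trivial pair $(P,Q)$ and $\theta$ is a congruence, then some $\theta$-class or $A/\theta$ has a trivial pair. The first happens if some class meets both $P$ and $Q$, and the second happens otherwise.

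\subsection{Canonical functions}
An $n$-ary \emph{input} is a tuple $\bar y=(y_1,\dots,y_n)$ of ordered assignments on the same variables. In a \emph{plain} input the $y_i$ have disjoint sets of atoms. We also use inputs with the following additional data.
\begin{itemize}
\item The atoms may carry \emph{colours} from a fixed finite set.
\item Some atoms may be \emph{shared} by all $y_i$. At every variable $v$, the records $y_1(v),\dots,y_n(v)$ must then have the same shared atoms. The shared atoms are ordered alike in all $y_i$ and precede the other atoms. The $y_i$ may induce different structures on them.
\item Some shared atoms may be \emph{marked}. These precede the unmarked atoms, and all $y_i$ must induce the same structure on them.
\end{itemize}
The \emph{pattern} of a variable is the isomorphism type of the restriction of the input to that variable.

\begin{defn}
Fix a kind of input and a set of patterns. A \emph{canonical function} $F$ assigns to every input $\bar y$ with these patterns an assignment $F(\bar y)\in\gen{\bar y}$, and commutes with renaming and restricting the variables.
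\end{defn}

A canonical function is called plain, coloured or marked after its inputs. Order each sort of $\Delta$ generically. By compactness, the plain canonical functions are then the behaviours of the polymorphisms that are canonical with respect to this order in the sense of~\cite{BPT}.

\subsection{Achieving canonicity in Ramsey structures}
Forgetting the variables of an input leaves a \emph{frame}: a finite set of atoms with $n$ structures, orders, colours, sharing and marks. Apart from the orders, the frames of each kind form a free amalgamation class. Every frame has a \emph{full input}, whose variables are all tuples of records over the frame that have an admissible pattern.

\begin{lemma}\label{lem:ramsey}
Fix a kind of frame, a number $k$ and a finite set $X$. Suppose that a map $\chi_A\colon A^k\to X$ is given for every frame $A$. Then there is a function $\varphi$ on isomorphism types of $k$-tuples with the following property: every frame has an embedding into some frame $A$ on whose image $\chi_A$ is given by $\varphi$.

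The same holds over finitely many constants, and for free amalgamation classes with unary functions.
\end{lemma}
\begin{proof}
Ordered free amalgamation classes are Ramsey classes, by~\cite{NR} for relations and by~\cite[Theorem~1.3]{EHN} for relations and partial functions. Adding constants preserves the Ramsey property~\cite{BPT}. Hence each frame admits some $\varphi$. There are finitely many choices for $\varphi$, and any two frames embed into a third, so one choice works for all frames.
\end{proof}

In particular, suppose that we choose a member of $\gen{\bar y}$ for every input $\bar y$. Applying the lemma to full inputs gives a canonical function each of whose values is the restriction of a choice made for a larger input. We say that we \emph{canonize} the choices. It follows that a canonical function for some patterns \emph{extends} to all patterns.

\subsection{Supports}
Two embeddings $u,u'$ of a structure are \emph{mixable} if every map that sends each point $a$ to $u(a)$ or $u'(a)$ is an embedding.

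\begin{lemma}\label{lem:chain}
Let $u_0,u_4$ be embeddings of a finite structure $A$ into a homogeneous relational structure with free amalgamation, and suppose that they agree on $A_0\subseteq A$. Then there are embeddings $u_1,u_2,u_3$, agreeing with them on $A_0$, such that each $u_j$ is mixable with $u_{j+1}$. Moreover, for $a\notin A_0$ the points $u_j(a)$ and $u_{j+1}(a)$ are distinct and lie in no common tuple of a relation within $u_j[A]\cup u_{j+1}[A]$.
\end{lemma}
\begin{proof}
Duplicate the points of $A\setminus A_0$ one after another by free amalgamation. This gives a structure $A^+$ consisting of two mixable copies of $A$. Amalgamate $A^+$ freely with $u_0[A]\cup u_4[A]$ over $u_0[A]$, and let $u_1$ be the second copy. Repeat over $u_1[A]$ to obtain $u_2$. Then $u_2[A]$ is free from $u_0[A]\cup u_4[A]$ over the image of $A_0$. Starting from $u_4$ gives an embedding with the same property. By homogeneity we may take it to be $u_2$.
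\end{proof}

The next lemma is a form of weak elimination of imaginaries for free amalgamation; compare~\cite{MT}.

\begin{lemma}\label{lem:support}
Let $F$ be a canonical function. Every atom of $F(\bar y)(v)$ has a \emph{support}, which is a set of atoms of $\bar y(v)$, and a \emph{shape}, taken from a finite set, such that the following hold.
\begin{enumerate}
\item[(1)] The shape and the positions of the support depend only on the sort of the atom and the pattern of $v$.
\item[(2)] Two output atoms are equal if and only if they have the same shape and the same support.
\item[(3)] The structure induced on a tuple of output atoms depends only on their shapes and on the isomorphism type of the tuple of their supports in the frame.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha$ be an output atom at $v$. Let its support $D$ consist of those atoms of $v$ that belong to every variable, in every extension of the input, at which $\alpha$ occurs.

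Let $a\notin D$ be an atom of $v$, and let $v'$ be a variable that produces $\alpha$ and avoids $a$. Duplicate $a$ freely over all other atoms, placing the copy next to $a$ in the order. Let $v^*$ be $v$ with $a$ replaced by its copy. The pairs $(v,v')$ and $(v^*,v')$ are isomorphic, so $v^*$ produces $\alpha$. By canonicity, every such free replacement outside $D$ preserves $\alpha$. No two atoms of one variable are compared by the orders, so Lemma~\ref{lem:chain} applies to the unordered frames. It shows that all variables with the pattern of $v$ that agree with $v$ on $D$ produce $\alpha$.

Say that two pairs of a pattern and a sort have the same shape if they produce the same atom in some input. By the previous paragraph they then do so whenever the supports agree. This proves (1) and (2). For (3), amalgamate two inputs over the union of the supports and apply~(2).
\end{proof}

Thus canonical functions act on skeletons, and this action does not depend on the orders. To compose canonical functions we must order their outputs. This can always be done compatibly with restriction, for instance by comparing first the shapes and then the supports lexicographically. Item~(3) then holds for the order too. We specify the order only where it matters.

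\section{Polymorphisms of product structures}\label{sect:pol}

We first bring $\Gamma$ into a normal form. From Section~\ref{sect:homotopy} on we assume~(S). We then obtain a cyclic operation for each fixed skeleton (Proposition~\ref{prop:cyclic}), an injection on atoms (Proposition~\ref{prop:inj}), and a non-trivial action on labels (Proposition~\ref{prop:labels}).

\subsection{The unary case: a normal form}
Given a partial order on the sorts, call an assignment \emph{nested} if $y(v).t=y(v').t$ implies $y(v).t'=y(v').t'$ for all $t'\leq t$.

\begin{prop}\label{prop:normal}
After changing $\Delta$ and replacing $\Gamma$ by a homomorphically equivalent structure, there is a partial order on the sorts occurring in $\Gamma$ with the following properties.
\begin{enumerate}
\item[(1)] The sorts of each label form a down-set. All labels containing a sort $t$ induce the same structure on the sorts $\leq t$.
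\item[(2)] There is a plain unary canonical function with nested values, and every such function permutes the nested skeletons.
\end{enumerate}
\end{prop}
\begin{proof}
Choose a plain unary canonical function $e$ with as few two-variable skeletons in its image as possible. Passing to a power, assume that $e\circ e$ acts on skeletons as $e$ does. Call the skeletons in its image \emph{fixed}. Discard the labels that are not fixed; this preserves $\Gamma$ up to homomorphic equivalence.

If $y$ has a fixed skeleton, identify the atoms of $e(y)$ with those of $y$. Every atom of $y$ then has a shape, and a support among the atoms of $y$. Two positions of the same shape can hold the same atom in a fixed skeleton. So the shape of an atom determines the shapes in its support. Since $e\circ e$ acts as $e$, the relation ``$\beta$ lies in the support of $\alpha$'' equals its own square.

Call a shape \emph{recurrent} if its atoms lie in their own support. From each class of recurrent shapes that occur in each other's supports, choose one. Let $\Theta$ be the set of chosen shapes, partially ordered by occurrence in the support. For any shape $\tau$, let $D(\tau)$ be the down-set of members of $\Theta$ occurring in its support. A finite relation that equals its square factors through its loops. Hence an atom of shape $\tau$ determines, and is determined by, $\tau$ together with the atoms of shapes $D(\tau)$ in its support.

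For a $\Theta$-sorted set $A$, let $A^*$ be the set of all pairs $(\tau,a)$ with $a\in\prod_{t\in D(\tau)}A_t$. Consider the finite sets $A$ equipped with a structure on $A^*$ from the age of $\Delta$. We require that $(\tau,a)$ has the sort of the atoms of shape $\tau$, and that $\emptyset^*$ carries the structure it has in the values of $e$. Record the remaining tuples of relations on $A^*$ as tuples of relations on $A$. This gives a finitely bounded relational class. It has free amalgamation, because the elements of $(A_1\cup A_2)^*$ outside $A_1^*\cup A_2^*$ can be left unrelated to all others. Let $\Delta'$ be its Fra\"iss\'e limit.

Realize $e$ by an endomorphism, and let $A$ be the set of atoms of its image with shapes in $\Theta$. Every atom of the image corresponds to an element of $A^*$. Leave the other elements of $A^*$ unrelated, and embed $A$ into $\Delta'$. Let $\phi$ send a record $x$ to the tuple of atoms of $e(x)$ that lie in $A$, tagged with the label of $x$. By homogeneity, the type of a tuple of values of $\phi$ depends only on the ordered type of the arguments. In particular, each label is sent into one orbit of $\Aut(\Delta')$. Let these orbits be the labels of $\Gamma'$.

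An embedding of $(\Delta')^*$ into $\Delta$ gives a map $\psi$ from these records back to $\Gamma$, and $\psi\phi$ has the behaviour $e$. Define the relations of $\Gamma'$ as preimages under $\psi$. Then $\phi$ and $\psi$ are homomorphisms. Item~(1) holds because any two labels containing $t$ can share their atom of sort $t$.

Suppose that two records of $\Gamma'$ share exactly the sorts of a down-set $I$. Their images under $\psi$ share exactly the atoms of those common shapes $\tau$ that satisfy $D(\tau)\subseteq I$, and this is a fixed skeleton. Thus $\psi$ is a bijection from the nested to the fixed two-variable skeletons, and $\phi$ has nested values. So $\phi\psi$ gives a canonical function with nested values.

If $h$ is any such function, the image of $\psi h\phi$ is no smaller than that of $e$. Hence $h$ permutes the nested skeletons on two variables, and therefore on any number of variables.
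\end{proof}

From now on $\Gamma$ is in this normal form, $m$ is chosen accordingly, and all canonical functions have nested values.

For an atom $\alpha$ of sort $t$ in a nested assignment, $\dn\alpha$ denotes the set of atoms of sorts $\leq t$ in any record containing $\alpha$. A set of atoms is \emph{closed} if it is a union of such sets. We require the shared atoms and the marked atoms of each record to form down-sets. The letter $L$ always denotes a down-set of sorts. An input is \emph{$L$-shared} if exactly the atoms with sorts in $L$ are shared. It is \emph{$L$-marked} if these atoms are moreover marked.

\begin{lemma}\label{lem:rigid}
Let $H$ be a coloured unary canonical function and let $y$ be nested. There is a bijection $\alpha\mapsto\alpha^H$ from the atoms of $y$ to those of $H(y)$ such that $\alpha$ and $\alpha^H$ occur at the same variables. The support of $\alpha^H$ contains $\alpha$ and is contained in $\dn\alpha$. If $\alpha^H$ is given the colour of $\alpha$, then $H$ permutes the coloured nested skeletons.
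\end{lemma}
\begin{proof}
First let $H$ be plain, so that some power of $H$ fixes all nested skeletons. Two records with the same label that share a down-set $I$ are sent to records sharing the atoms with support in $I$. This map between down-sets is monotone and has a monotone inverse. It is therefore induced by an isomorphism $\alpha\mapsto\alpha^H$ of partial orders, with supports as stated. For two arbitrary records, all common atoms of the images are then images of common atoms. The number of common atoms cannot drop, since $H$ has finite order on skeletons. This proves the plain case, and also shows that $H$ permutes the sorts.

Call a colouring \emph{uniform} if it is constant on each sort. A uniform colouring turns a coloured $H$ into a plain function, so $\alpha^H$ is defined within each record. We must show that its shape depends only on the coloured set $\dn\alpha$. We may change the other colours one sort at a time. So consider a label $\lambda$ and two uniform colourings that differ only on a sort $t$ not occurring in $\dn\alpha$. After composing with a plain function, assume that $H$ fixes skeletons under the first colouring.

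Suppose that the two shapes differ. Take a nested assignment all of whose labels are $\lambda$. Go through its atoms of sort $t$, each time applying $H$ with the image of the current atom as the only atom in the second colour. Consider two variables that share $\alpha$ but not their atom of sort $t$. When the first of them is treated, they cease to share the image of $\alpha$. Distinct atoms are never merged. Canonizing and extending therefore gives a plain function that decreases the number of common atoms of two records, a contradiction.

Finally, suppose that two coloured records have the same coloured image. We show by induction from below that corresponding atoms have the same sort. If the atoms strictly below them do, then one uniform colouring covers both sets $\dn\alpha$, and the resulting plain function permutes the sorts. In the end one uniform colouring covers both records, so their labels agree. Hence $H$ is injective on coloured nested skeletons.
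\end{proof}

The plain unary canonical functions that fix all nested skeletons act on ordered nested assignments, keeping the order. Among those with minimal values, choose an idempotent $r$ whose image on $m$ variables is smallest. Let $C$ be its image. For an ordered nested skeleton $\Sigma$, let $C_\Sigma$ be the set of members of $C$ with that ordered skeleton. If $h$ is plain and fixes nested skeletons, then $rh$ permutes $C$, by the choice of $r$.

On arbitrary inputs, we order the output atoms of $r$ first by the atom of their own sort in their support, and let them inherit its colour, sharing and mark. Replacing $r$ by $r\circ r$, we may assume that all its values lie in $C$. Applied componentwise, $r$ turns any input into an input of the same kind from $C$. So it suffices to define or canonize functions on inputs from $C$.

\begin{lemma}\label{lem:bij}
Let $H$ be a coloured unary canonical function and $\Sigma$ a coloured ordered nested skeleton. Let $\Sigma'$ be $H(\Sigma)$ with any order. Then $rH\colon C_\Sigma\to C_{\Sigma'}$ is a bijection.
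\end{lemma}
\begin{proof}
Suppose first that $H$ fixes all nested skeletons and that the order is kept, but that the map is not injective. Consider assignments whose atoms of each sort are named, in increasing order, by elements of $\{1,\dots,N\}$. For each such naming of $\Sigma$ in turn, apply $rH$ with a colouring of the names that induces the given colouring on $\Sigma$. The composite is non-injective on every named copy of $C_\Sigma$. By Ramsey's theorem, its action on assignments with $m$ variables is independent of the names within suitable large sets of names. Letting $N$ grow, we obtain a plain function that fixes nested skeletons, has values in $C$, and is not injective on $C_\Sigma$. This contradicts the choice of $r$.

In general, follow $rH$ by a power of $H$ that restores the skeleton, and restore the order. Using extra colours to encode the order of $\Sigma'$, the composite is a function of the first kind. So $rH$ is injective. The same argument gives $|C_{\Sigma'}|\leq|C_\Sigma|$.
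\end{proof}

The inverse bijections commute with restriction. They map each assignment to an equivalent one, since the members of $C$ are minimal.

Call a variable \emph{even} if all components of the input have the same label at it. The \emph{diagonal} $\hat F(y)=F(y,\dots,y)$ of a canonical function is a coloured unary function, whose colours record the colours, sharing and marks of the copies of an atom. By Lemma~\ref{lem:rigid}, at an even variable $F$ produces one atom for each sort $t$ of the label. The shape of this atom depends only on the colours, sharing and marks in the sorts $\leq t$. Its support lies in these sorts and contains the $t$-atom of at least one argument. We call the arguments whose $t$-atom it contains \emph{essential for $t$}.

We call $F$ \emph{idempotent} if its values lie in $C$ and $F(y,\dots,y)=y$ for all $y\in C$. By Lemma~\ref{lem:support}(3), an idempotent function fixes the marked substructure on even variables. We define the idempotent \emph{normalization} $F^\circ=(r\hat F)^{-1}\,r\,F$ in two settings.
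\begin{enumerate}
\item[(A)] All variables are even and all atoms are shared; marks and colours are allowed. An input from $C$ then lies in a single $C_\Sigma$, and Lemma~\ref{lem:bij} applies. Output atoms of $F$ are ordered by the sort, and then the position, of their preimages.
\item[(B)] The inputs are uncoloured and $L$-marked; $L=\emptyset$ gives the plain inputs. Then $\hat F$ is a plain function. The atoms whose shape is the one produced for $t$ at even variables are ordered first by the $t$-atom of the first essential argument. With this order $r\hat F$ permutes $C$, and its inverse is one of its powers.
\end{enumerate}

\subsection{Homotopies}\label{sect:homotopy}
For the rest of Section~\ref{sect:pol}, and in Section~\ref{sect:csp}, assume~(S).

\begin{defn}
Two marked canonical functions $F,F'$ are \emph{adjacent} if there is a canonical function $H$, on inputs whose unmarked atoms are coloured $1$ or $2$, with the following property: on inputs from $C$, it equals $F$ when all colours are $1$ and equals $F'$ when all colours are $2$. Functions connected by a chain of adjacencies are \emph{homotopic}.
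\end{defn}

\begin{lemma}\label{lem:siggers}
There are marked canonical functions $s,F_1,F_2$, of arities $6,3,3$, with the following properties. For every input $\bar y$, the assignments $F_1(\bar y)$ and $F_2(\bar y)$ are minimal and equivalent. Moreover, $F_1$ is homotopic to $s(x,y,x,z,y,z)$ and $F_2$ is homotopic to $s(y,x,z,x,z,y)$.
\end{lemma}
\begin{proof}
We may assume that only marked atoms are shared, since other shared atoms can be duplicated. We may also assume that $s_0$ has nested values.

Embed the nine structures of a $9$-ary frame into $\Delta$ so that they agree on the marked atoms. Apply $s_0$ to the first six. Apply the two ternary operations in (S) to the last three. Canonizing the three results simultaneously gives $s,F_1,F_2$.

Given a ternary input $(x,y,z)$, apply Lemma~\ref{lem:ramsey} to the frame of $(x,y,x,z,y,z;x,y,z)$. We obtain two ways of embedding the six assignments $x,y,x,z,y,z$ into $\Delta$, and they agree on the marked atoms. In the first, $s_0$ yields $s(x,y,x,z,y,z)$. In the second, it yields $F_1(x,y,z)$.

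In each of the six coordinates, join the two embeddings by Lemma~\ref{lem:chain}. For each $j$, a colouring of the unmarked atoms chooses between $u_j$ and $u_{j+1}$, and $s_0$ then yields an assignment. Canonize these for all $j$ and all colourings at once. This gives a chain of four adjacencies. The argument for $F_2$ is the same.
\end{proof}

\begin{prop}\label{prop:nohom}
Consider the uncoloured functions of setting (A), or the functions of setting (B) restricted to even variables. Let $\xi$ assign to every idempotent function one of its arguments, compatibly with identifying and permuting arguments. In setting (B), assume that $\xi$ depends only on the action on skeletons. Then there are adjacent functions $F,F'$ with $\xi(F^\circ)\neq\xi(F'^\circ)$.
\end{prop}
\begin{proof}
We claim that $F_2^\circ$ is homotopic to $E\circ F_1^\circ$ for some marked unary function $E$.

Take an input $\bar y$ and a further assignment $y_0$ that agrees with it on their common marked atoms. Embed $F_1^\circ(\bar y)$ and $y_0$ into $\Delta$ so that they agree on these atoms. By minimality, some endomorphism $g$ sends $F^\circ_1(\bar y)$ to $F^\circ_2(\bar y)$. Since $F_2^\circ(\bar y)\in C$, we may compose $g$ with a realization of $r$ and assume that $g$ has nested values. Canonize the map $y_0\mapsto g(y_0)$ over the frames of $(\bar y,y_0)$, and call the result $E$.

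For a given $\bar y$, now take $y_0=F_1^\circ(\bar y)$. We obtain two embeddings of $F_1^\circ(\bar y)$ that agree on the marked atoms. One endomorphism sends the first to $F_2^\circ(\bar y)$ and the second to $E(F_1^\circ(\bar y))$. Join the embeddings by Lemma~\ref{lem:chain}. All variables are even, so every unmarked atom of $F_1^\circ(\bar y)$ has an unmarked atom of its own sort in its support. Give it the colour of the first such atom, and canonize as in Lemma~\ref{lem:siggers}. This proves the claim.

In setting (A) we have $(E\circ F_1^\circ)^\circ=F_1^\circ$, and normalization commutes with identifying arguments. In setting (B) both statements hold on skeletons. If the proposition failed, $\xi$ would therefore take the same value on $s^\circ(x,y,x,z,y,z)$ and on $s^\circ(y,x,z,x,z,y)$. This is impossible, since the two lists of arguments differ in every position.
\end{proof}

\subsection{Fixed skeletons: producing a cyclic operation}

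\begin{prop}\label{prop:cyclic}
For every sufficiently large prime $p$, there is an idempotent cyclic canonical function $c$ of arity $p$ on the inputs of setting (A) without marks or colours.
\end{prop}
\begin{proof}
Name the atoms of each sort, in increasing order, by rational numbers. The arguments of a \emph{$k$-operation} are the tuples $\bar y$ from $C$ that have the same named skeleton and induce the same structure on every closed set of fewer than $k$ atoms. Its value is a member of $C\cap\gen{\bar y}$ with that named skeleton. It must be idempotent and commute with renaming and restricting variables, but it may depend on the names of the atoms.

The structure that a $k$-operation produces on a named closed set $U$ depends only on the structures of the arguments on $U$. Indeed, suppose that two tuples agree on $U$ and have no other names in common. They can be freely amalgamated over $U$ and returned to $C$ by $r$, so they give the same result on $U$. Any two tuples that agree on $U$ can be compared in this way with a third one.

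It follows that the $k$-operations form a clone. For $|U|=k$, this clone acts on each \emph{fibre} over $U$, that is, on each set of structures on $U$ that come from $C$ and have prescribed restrictions to the proper closed subsets.

\smallskip\noindent\textbf{Claim.} No fibre has a trivial pair.\smallskip

Suppose that $(P,Q)$ is a trivial pair over $U$. Order automorphisms of the names carry it to every copy $U'$ of $U$. Let $\xi_{U'}$ be the resulting clone homomorphism to the projections. Call $\alpha\in U$ \emph{relevant} if some two $k$-operations have different values under $\xi_U$ but act identically on all closed sets in which the named set $\dn\alpha$ does not occur. Let $Z$ be the closure of the set of relevant atoms.

\emph{Case 1: $Z=U$.} For every copy $U'\neq U$ there is a relevant $\alpha$ such that $\dn\alpha$ does not occur in $U'$. Hence $\xi_U\neq\xi_{U'}$, and by symmetry all the $\xi_{U'}$ are distinct.

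Fix finitely many copies, and consider the sets $\{U'\mid\xi_{U'}(F)=1\}$ for binary $F$. They form a Boolean algebra, by composition, and they separate the copies. So every subset occurs. Fix $a\in P$ and $b\in Q$. For every pair of arguments we can thus choose a $k$-operation whose value lies in $P$ on all copies of $U$ that carry $(a,b)$ or $(b,a)$.

Pairs of nested structures that agree on the closed sets of size less than $k$ form a free amalgamation class, once the sets $\dn\alpha$ are encoded by unary functions. Canonizing over this class gives a $k$-operation $F$ with $F(a,b),F(b,a)\in P$, a contradiction.

\emph{Case 2: $Z\neq U$.} Mark those atoms $\beta$ for which $\dn\beta$, as a named closed set, lies in $Z$. Since $|Z|<k$, the arguments of a $k$-operation agree on the marked atoms. Let $\rho$ move the marked atoms to the front and then apply $r$. By Lemma~\ref{lem:bij}, $\rho$ is a bijection for each named skeleton. Every idempotent function $F$ of setting (A) therefore gives a $k$-operation $\rho^{-1}F\rho$. Let $\xi(F)$ be its value under $\xi_U$.

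Let $H$ witness an adjacency. Each colouring of the named sets $\dn\alpha$ gives a $k$-operation $\rho^{-1}H^\circ\rho$. Its action on a closed set depends only on the colours within that set. No unmarked atom of $U$ is relevant, so changing these colours one at a time does not change $\xi_U$. This contradicts Proposition~\ref{prop:nohom} and proves the claim.
\smallskip

Let $k_0$ be the largest arity of $\Delta$ times the number of sorts. An assignment with a given skeleton is determined by its closed sets of at most $k_0$ atoms. Let $p$ exceed the size of all fibres with $k\leq k_0$. By Theorem~\ref{thm:finite}, for any finitely many fibres over sets of size $k$ there is a $p$-ary $k$-operation that is cyclic on all of them. Ramsey's theorem, applied to the names, gives a $k$-operation $c_k$ that is independent of the names and cyclic on all such fibres.

Put $d_0(\bar y)=y_1$ and
\[d_k(\bar y)=c_k\bigl(d_{k-1}(\bar y),d_{k-1}(\sigma\bar y),\dots,d_{k-1}(\sigma^{p-1}\bar y)\bigr).\]
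By induction, $d_k$ is defined on all tuples with a common ordered skeleton and is cyclic on the closed sets of at most $k$ atoms. Take $c=d_{k_0}$.
\end{proof}

Fix such a prime $p$ that also exceeds the number of labels. Consider an uncoloured $L$-shared or $L$-marked function whose diagonal fixes nested skeletons. Call an output atom \emph{standard} if it has the shape that its sort has at even variables.

\begin{cor}\label{cor:cL}
For every $L$ there is a $p$-ary canonical function $c_L$ on all $L$-shared inputs with the following properties. Its diagonal fixes nested skeletons. On nested inputs, the structure it induces on standard atoms with sorts in $L$ is invariant under cyclic shifts of the arguments.
\end{cor}
\begin{proof}
Extend $c$ to all patterns with shared atoms. By Lemma~\ref{lem:rigid}, at even variables the shapes of the sorts in $L$ do not depend on whether the other atoms are shared. Every nested $L$-shared input agrees on the sorts in $L$ with an input of setting (A): attach a record freely to each set $\dn\alpha$. So Lemma~\ref{lem:support}(3) gives the invariance. Now restrict to $L$-shared inputs, and compose with a plain unary function to correct the diagonal. This function fixes the sorts in $L$, and it preserves the invariance by Lemma~\ref{lem:support}(3).
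\end{proof}

\subsection{Higher arities: producing an injection}

\begin{prop}\label{prop:inj}
There is a plain idempotent binary canonical function $f$ both of whose arguments are essential for every sort.
\end{prop}
\begin{proof}
Suppose that $f$ has this property for the sorts in a down-set. Let $t$ be minimal outside this down-set, and let $L$ be the set of sorts strictly below $t$. It suffices to find a plain function with two essential arguments for $t$. Identifying arguments then gives an idempotent binary such function $f'$, and the normalization of $f'(f(x,y),f(y,x))$ has the property for $t$ as well. Canonical functions extend, so we work with even variables only.

\emph{Step 1: some $L$-marked function has two essential arguments for $t$.}
Otherwise, let $\xi$ be the unique essential argument. By Proposition~\ref{prop:nohom}, it differs on two adjacent functions. Switch the colours one argument and one sort at a time. We find a function $H$ that depends only on the colours of one sort of one argument $i$, and whose essential arguments $j,j'$ for the colours $1,2$ are different. By Lemma~\ref{lem:rigid} this sort is $\leq t$. It is unmarked, so it is $t$.

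By symmetry, assume $j'\neq i$. Substitute $w$ for argument $j'$ and $z$ for all other arguments. Compose with a plain unary function so that $H(w,z)$ becomes idempotent in colour $1$. By Lemma~\ref{lem:support}(3), it then fixes the marked substructure in both colours.

Given an input $(x,w)$ from $C$, start with $z=x$ and go through the $t$-atoms $\alpha$ of $x$. At each step, give colour $2$ only to the image of $\alpha$ in $z$. Replace $z$ by $H(w,z)$, and restore the labels by applying a power of $\hat H$ (Lemma~\ref{lem:rigid}).

At the variables where $x$ has $\alpha$, the new $t$-atom determines the $t$-atom of $w$. It also differs from the $t$-atoms at all other variables, since the supports differ. Those other $t$-atoms are carried over bijectively. In the end, the $t$-atom of $z$ determines the $t$-atoms of both $x$ and $w$. Canonizing gives a function with two essential arguments, a contradiction.

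\emph{Step 2: removing the marks.}
Let $F$ be an idempotent binary function as in Step~1. Composing $f$ with itself gives a $p$-ary function $g$ all of whose arguments are essential for the sorts in $L$. Let $\bar y$ be a plain input from $C$. For a sort in $L$, the atoms of each $g(\sigma^i\bar y)$ correspond bijectively to the $p$-tuples of input atoms of that sort that occur at some variable. Identifying them accordingly and ordering them lexicographically, we obtain an $L$-shared input. Put
\begin{equation}\label{eq:Gi}
G_i(\bar y)=c_L\bigl(g(\sigma^i\bar y),g(\sigma^{i+1}\bar y),\dots,g(\sigma^{i+p-1}\bar y)\bigr).
\end{equation}
By Corollary~\ref{cor:cL}, $(G_0(\bar y),G_1(\bar y))$ is an $L$-marked input. The arguments of $G_1$ that are essential for $t$ are the shifts of those of $G_0$. So the plain function $F(G_0,G_1)$ has at least two.
\end{proof}

From now on $f$ is as in the proposition, and $g$ is a $p$-ary composite of $f$ all of whose arguments are essential for all sorts.

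\begin{cor}\label{cor:d}
There is a plain $p$-ary canonical function $d$ whose diagonal fixes nested skeletons and which is cyclic on every tuple from $C$ with a common ordered skeleton.
\end{cor}
\begin{proof}
On even variables, put $d(\bar y)=c(g(\bar y),g(\sigma\bar y),\dots,g(\sigma^{p-1}\bar y))$, ordering the atoms lexicographically as above. If the $y_i$ have a common ordered skeleton, this order is their common order, so it is not changed by a shift. Extend $d$ to all patterns.
\end{proof}

\subsection{The unary case again: recovering the atoms}
So far we control only canonical functions. The function $f$ lets us control arbitrary endomorphisms. In an algebra with one binary operation, an \emph{ideal} of a subalgebra $S$ is a non-empty set $I\subseteq S$ with $I\cdot S\cup S\cdot I\subseteq I$.

\begin{lemma}\label{lem:ideal}
Every finite idempotent algebra $(R;\cdot)$ has an element that lies in every ideal of every congruence class containing it.
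\end{lemma}
\begin{proof}
We use induction on $|R|$. For $|R|>1$ it suffices to find a proper non-empty subalgebra $B$ with the following property: if a congruence class $S$ meets $B$, then so does every ideal $I$ of $S$. In that case $I\cap B$ is an ideal of $S\cap B$, and the element obtained for $B$ works for $R$.

Any proper ideal of $R$ has this property. So assume that there is none.

Let $T$ be a subalgebra of $R^2$ whose first projection is onto, and write $aT$ for the set of neighbours of $a$. The \emph{centre} $\{a\mid aT=R\}$ is a subalgebra. Suppose that it is non-empty and proper, and let $B$ be the centre. Take $b\in B\cap S$, and choose $i\in I$ with $iT$ maximal. We have $(i\cdot b)T\supseteq iT\cdot R\supseteq iT$, so equality holds. The same is true for $b\cdot i$. Hence $iT$ is an ideal of $R$, and $i\in B$ as required.

So assume that every such $T$ with non-empty centre equals $R^2$. Let $T$ be a reflexive subalgebra of $R^2$ in which any $k\geq2$ elements have a common neighbour. For fixed $c_1,\dots,c_{k-1}$, the pairs $(a,a')$ that have a common neighbour with all the $c_i$ form a reflexive subalgebra with $c_1$ in its centre. So any $k+1$ elements have a common neighbour. By induction $T^{-1}$ has non-empty centre, and $T=R^2$. Thus $T\circ T^{-1}=R^2$ implies $T=R^2$. Iterating, every connected reflexive subalgebra of $R^2$ equals $R^2$.

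Let $\mu$ be a maximal proper congruence, and let $B$ be one of its classes. Let $S$ be a class of a congruence $\theta$, and suppose that $S$ meets $B$. If $\theta\subseteq\mu$, then $S\subseteq B$. Otherwise $\mu\circ\theta$ is connected, so it equals $R^2$. Then $S$ maps onto $R/\mu$, and $I$ maps onto an ideal of $R/\mu$. This ideal is all of $R/\mu$, since $R$ has no proper ideal. So $I$ meets $B$.
\end{proof}

\begin{prop}\label{prop:persist}
Let $y$ and $y'\in\gen y$ be nested and have the same label at $v$. If $y(v).t=y(v').t$, then $y'(v).t=y'(v').t$. In particular, equivalent nested assignments with the same labels have the same skeleton.
\end{prop}
\begin{proof}
For any assignment $y$, the skeletons of the nested members of $\gen y$ form an idempotent algebra under $f$. Having the same label at $v$ is a congruence. Within one class, consider the skeletons in which the $t$-atom of $v$ does not occur at $v'$. By Proposition~\ref{prop:inj}, they form an ideal if there are any.

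Lemma~\ref{lem:ideal} therefore gives a nested $z\in\gen y$ with the following property: every equality $z(v).t=z(v').t$ holds in all nested members of $\gen y$ that have the label of $z$ at $v$. This property passes to restrictions. Canonize $y\mapsto z$ to a function $h$.

Now let $y,y'$ be as in the statement. By Lemma~\ref{lem:rigid}, the given equality passes from $y$ to $h(y)$. It then holds in $h(y')$, which lies in $\gen y$ and has the same label at $v$. By Lemma~\ref{lem:rigid} again, it holds in $y'$.
\end{proof}

\begin{defn}
A \emph{move} is a pair $(K,\gamma)$. Here $K$ is a finite substructure of $\Delta$ whose atoms have distinct sorts, and $\gamma$ is a plain unary canonical function that fixes every label not containing $K$. We require the following for every minimal nested assignment and every copy of $K$ in it: there is an equivalent nested assignment in which the variables containing this copy are relabelled by $\gamma$, and all other variables keep their labels.
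\end{defn}

By Proposition~\ref{prop:persist}, the atoms of a variable that keeps its label continue to occur at the same variables. So a move can be performed at several copies of $K$ in turn, treating each variable at most once.

\begin{lemma}\label{lem:moves}
Let $w,w'$ be equivalent minimal nested assignments. Then some finite sequence of moves transforms $w'$ into an assignment with the labels of $w$.
\end{lemma}
\begin{proof}
Embed $w$ into the generically ordered $\Delta$, and let $W$ be its set of atoms. There is an endomorphism $h$ with nested values such that $h(w)$ has the labels of $w'$, and such that $h(y)$ is equivalent to $r(y)$ for every finite tuple $y$ of records. To obtain it, apply a realization of $r$, then an endomorphism sending $r(w)$ to $w'$, and then a realization of $r$ again. By Lemma~\ref{lem:ramsey}, we may assume that the label of $h(x)$ depends only on the ordered type of the record $x$ over $W$.

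For a record $x$, let $K(x)$ consist of those atoms of $x$ that satisfy at least one of the following conditions:
\begin{itemize}
\item they lie in $W$;
\item they precede an atom of $W$ of the same sort;
\item they lie in a tuple of a relation that is contained in $x\cup W$ and meets $W\setminus x$.
\end{itemize}
Divide the records into finitely many classes by the ordered type of $K(x)$ over $W$. List the classes by increasing \emph{complexity} $(|x\cap W|,|K(x)|)$, compared lexicographically. Suppose that $h$ preserves the labels in all classes before a class $X$. Let $K$ be the structure on $K(x)$ for $x\in X$. We modify $h$ by moves so that it also preserves the labels in $X$.

Take a minimal nested $y$ and a copy of $K$ in it. Embed $y$ so that this copy has the type over $W$ that defines $X$, so that $y$ is free from $W$ over the copy, and so that its other atoms come after $W$. The records containing the copy then lie in $X$, and their type over $W$ is determined by their label. All other records have smaller complexity. So $h$ relabels the former by a fixed map $\gamma$ and preserves the labels of the latter.

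Let $\gamma$ fix the labels not containing $K$. Performing the above at all copies of $K$ in turn, and canonizing, shows that $\gamma$ is induced by a canonical function. Thus $(K,\gamma)$ is a move, and $\gamma$ has finite order $N$ on labels. Moreover, $h$ acts as $\gamma$ on the labels of all records of $X$.

Now let $y$ be any finite tuple of records containing $w$. In $h(y)$, perform the move at all copies of $K$ that lie in images of records from $X$, and do this $N-1$ times. This restores the labels in $X$.

No record $x'$ of an earlier class is touched. Otherwise, by Proposition~\ref{prop:persist}, $x'$ would share the atoms of the sorts of $K$ with some $x\in X$ in $r(y)$, and hence in $y$. But a record containing $K(x)$ lies in $X$ or has larger complexity.

Canonize over $W$ again and continue with the next class. After the last class, $h(w)$ has the labels of $w$, and it has been obtained from $w'$ by moves.
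\end{proof}

\begin{lemma}\label{lem:moveL}
Let $(K,\gamma)$ be a move such that $K$ has a sort outside $L$, and suppose that some label contains both $K$ and $L$. Then $\gamma$ fixes the sorts in $L$. Moreover, variables that share their atoms of the sorts in $L$ still do so after the move.
\end{lemma}
\begin{proof}
Let $t\in L$. Take a member of $C$ with two variables of that label which share exactly the sorts $\leq t$. Their copies of $K$ differ. Perform the move at one copy and then at the other. Each step preserves one of the two labels, so the variables still share exactly the sorts $\leq t$. By Proposition~\ref{prop:persist}, the result has the same skeleton as the image under $\gamma$. So $\gamma$ fixes $t$.

The second statement follows directly from Proposition~\ref{prop:persist} if one of two variables is untouched. If both are touched, it follows by comparison with their image under $\gamma$.
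\end{proof}

\subsection{The action on labels}

\begin{prop}\label{prop:labels}
The algebra that the plain idempotent canonical functions induce on the labels has no trivial pair.
\end{prop}
\begin{proof}
An \emph{$L$-function} is an $L$-marked canonical function whose diagonal fixes nested skeletons. It is \emph{standard for $t$} at a pattern if it produces a standard atom of sort $t$ there. We use the following observation.
\begin{quote}
$(*)$\quad If a composite $F(G_1,\dots,G_k)$ is standard for $t$ at a pattern, then $F$ is standard for $t$ at the resulting pattern. So is $G_j$ at the given pattern, for every argument $j$ of $F$ that is essential for $t$.
\end{quote}
To see this, take an input in which the variable shares its output atom with an even variable, and apply Lemma~\ref{lem:support}.

An \emph{$L$-pair} consists of disjoint non-empty sets $P,Q$ of labels that contain $L$ and all induce the same structure on it, subject to the following conditions. With $S=P\cup Q$, every $L$-function maps tuples from $S$ into $S$, acts on $\{P,Q\}$ as a projection, and is standard for all sorts in $L$ at all patterns from $S$.

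These conditions then also hold for functions that are defined only for labels in $S$ and whose diagonal fixes those skeletons, as one sees by extending and normalizing. Idempotent $L$-functions fix the marked substructure of inputs from $C$ with labels in $S$, so they can be composed there.

A trivial pair is an $\emptyset$-pair. Suppose that there is one. Choose an $L$-pair with $|L|$ maximal and, subject to this, $|S|$ minimal. Then no proper subset of $S$ that is closed under the $L$-functions meets both $P$ and $Q$. Fix $\lambda\in P$ and $\mu\in Q$; they generate $S$. From now on, all inputs have their labels in $S$.

\smallskip\noindent\textbf{Claim 1.} For each $t\notin L$, some $L$-function is not standard for $t$ at some pattern.\smallskip

Otherwise, all $L$-functions are standard at all patterns for the sorts of the down-set $L'$ generated by $L$ and $t$. Then formula~\eqref{eq:Gi}, with $L'$ in place of $L$, makes sense at all patterns and defines $L$-functions $G_0,\dots,G_{p-1}$. By $(*)$ and Corollary~\ref{cor:cL}, their values agree on the sorts in $L'$. Applying $r$ with a common order on these sorts, we may assume that the values lie in $C$. On labels, $G_i(\bar a)=G_0(\sigma^i\bar a)$.

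Let $\mathcal G$ be the set of all $p$-ary $L$-functions with values in $C$ that agree with $G_0$, including the order, on the sorts in $L'$. An idempotent $L'$-function $F$ can be applied to members of $\mathcal G$. The result is an $L$-function, so it is standard for $L'$. By $(*)$, $F$ is standard for $L'$ at all patterns that occur. Hence the result lies in $\mathcal G$.

So for each $\bar a\in S^p$, the set $\{G(\bar a)\mid G\in\mathcal G\}$ is closed under the $L'$-functions, and they are standard for $L'$ on it. By the maximality of $L$, none of these sets has a trivial pair. They therefore have a common cyclic term of arity $p$. Applying it to $G_0,\dots,G_{p-1}$ gives an $L$-function that is cyclic on $S$, a contradiction.

\smallskip\noindent\textbf{Claim 2.} For each $t\notin L$ and $\nu\in S$, there is an idempotent binary $L$-function $G$ with $G(\lambda,\mu)=\nu$ that is not standard for $t$ at $(\lambda,\mu)$.\smallskip

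Substitute binary functions into the function from Claim~1 so as to produce the relevant pattern from $(\lambda,\mu)$. By $(*)$, this gives one binary function $G$ that is not standard for $t$ at $(\lambda,\mu)$. By $(*)$ again, the set of values $\nu$ of such functions is closed under the $L$-functions. It meets both $P$ and $Q$, as shown by $f(x,G)$, $f(G,x)$, $f(y,G)$ and $f(G,y)$. So it equals $S$.

\smallskip
For $t\notin L$, call a plain unary function $\gamma$ \emph{$t$-local} if it has the following two properties. It fixes the sorts in $L$ and the labels without $t$. For every $y\in C$ and every set $Z$ of its $t$-atoms, some nested member of $\gen y$ arises by relabelling by $\gamma$ exactly the variables that meet $Z$.

\smallskip\noindent\textbf{Claim 3.} A $t$-local function preserves $P$ and $Q$.\smallskip

Given an idempotent $L$-function, apply $\gamma$ at the non-standard $t$-atoms of its values, and canonize. Even variables are not touched, so by Proposition~\ref{prop:persist} the result is an $L$-function. Claim~2 now shows that $\gamma(S)=S$.

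Conjugation by $\gamma$ preserves the $L$-functions. So $\gamma(P)$ and $\gamma(Q)$ are closed under them, and by minimality $\gamma$ either preserves or swaps $P$ and $Q$. Suppose that it swaps them. Then every label in $S$ contains $t$. Take $G$ from Claim~2 with $\nu=\lambda$, and consider $f(G(x,y),G(x,z))$. At both $(\lambda,\mu,\lambda)$ and $(\lambda,\lambda,\mu)$, its value lies in $P$ and its $t$-atom is not standard. Applying $\gamma$ as above gives an $L$-function with value in $Q$ at both patterns. No projection behaves in this way.

\smallskip\noindent\textbf{Claim 4.} If $F,F'$ are adjacent $L$-marked functions, then $F^\circ$ and $F'^\circ$ act on $\{P,Q\}$ as the same projection.\smallskip

As before, we may assume that the adjacency $H$ depends only on the colours of one sort $t\notin L$ of one argument $i$. After composing with a plain unary function, we may assume that $F$ is an $L$-function. The diagonal $\hat H$ then shows that $\hat F'$ is $t$-local. By Claim~3, $F$ and $F'$ themselves act on $\{P,Q\}$ as their normalizations do, say as the projections $j$ and $j'$.

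Suppose $j\neq j'$, and take $G$ from Claim~2 with $\nu=\lambda$. Substitute $z$ for one of the arguments $j,j'$ that differs from $i$, and $G(x,y)$ for all other arguments. Give colour $2$ to the non-standard $t$-atoms of $G(x,y)$. The result is a ternary $L$-function. It follows argument $j$ at $(\lambda,\lambda,\mu)$, and argument $j'$ at $(\lambda,\mu,\mu)$ and $(\lambda,\mu,\lambda)$. Its values at these three patterns lie in $Q,P,P$ if $z$ is argument $j$, and in $P,Q,P$ if $z$ is argument $j'$. The three projections give $P,P,P$ and $P,Q,Q$ and $Q,Q,P$. This contradiction proves the claim.

\smallskip
By Claim~4 and Lemma~\ref{lem:siggers}, the $L$-functions $F_1^\circ$ and $F_2^\circ$ act as different projections. Take an input from $C$ with one variable for each pattern in $S^3$, in which all variables share their atoms of the sorts in $L$. Let $w_1,w_2$ be its images under $F_1^\circ,F_2^\circ$. These are equivalent, and in each of them all variables share the sorts in $L$. By Lemma~\ref{lem:moves}, a sequence of moves transforms $w_2$ into an assignment with the labels of $w_1$.

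We show that at each stage there is a plain unary function $\delta$ with the following properties. All variables share the sorts in $\delta(L)$. The label at $v$ lies in $\delta(P)$ if the label of $w_2(v)$ lies in $P$, and in $\delta(Q)$ otherwise.

Initially $\delta$ is the identity on skeletons. In general, $(\delta(P),\delta(Q))$ is a $\delta(L)$-pair with the same extremal properties, so the claims apply to it. Consider a move $(K,\gamma)$ that touches some variable. If all sorts of $K$ lie in $\delta(L)$, the move touches every variable. By Proposition~\ref{prop:persist}, we may then replace $\delta$ by $\gamma\delta$. Otherwise, let $t$ be a sort of $K$ outside $\delta(L)$. Then $\gamma$ is $t$-local with respect to $\delta(L)$, and the same $\delta$ works by Lemma~\ref{lem:moveL} and Claim~3.

At the end, the even variables give $P\subseteq\delta(P)$ and $Q\subseteq\delta(Q)$. So $w_1$ and $w_2$ have their labels in $P$ at the same variables. Hence $F_1^\circ$ and $F_2^\circ$ act as the same projection, a contradiction.
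\end{proof}

\section{Polynomial-time tractable CSPs}\label{sect:csp}

\subsection{The finite template}
Let $\mathcal V$ be the variety generated by the finitely many algebras $(C_\Sigma;c)$, where $\Sigma$ ranges over the ordered nested skeletons on $m$ variables. Its operation is idempotent and cyclic. The free algebra $\mathbb F(X)$ of $\mathcal V$ over a finite set $X$ is finite.

Let $\omega\in\mathbb F(X)$, and let $\varphi$ be a map from $X$ to an algebra of $\mathcal V$. Write $\int\varphi\,d\omega$ for the image of $\omega$ under the homomorphism extending $\varphi$. This commutes with homomorphisms. By idempotence, the integral of a constant is that constant. As a special case, a map $X\to X'$ pushes $\omega$ forward to $\mathbb F(X')$. Iterated integrals are always taken in a fixed order.

Let $Y$ be the finite set of triples $(\Sigma,\omega,\eta)$ of the following form.
\begin{itemize}
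\item $\Sigma$ is a nested skeleton on the variables $1,\dots,m$.
\item $\omega=(\omega_t)_t$, where $\omega_t$ belongs to the free algebra over the set of linear orders on the $t$-atoms of $\Sigma$.
\item $\eta$ assigns to every ordering $<$ of $\Sigma$ an element $\eta(<)\in C_{(\Sigma,<)}$. The restriction of $\eta(<)$ to any set of variables must depend only on the restriction of $<$ to their atoms.
\end{itemize}
Every map $i$ from $\{1,\dots,m\}$ to itself acts on $Y$ by restricting and renaming variables and pushing $\omega$ forward. We write this action as $a\mapsto a\circ i$.

The structure $\mathbb Y$ on $Y$ has the binary relations $a\circ i=b\circ j$, for all such maps $i,j$. For every $k$-ary relation $R$ of $\Gamma$ it also has a unary relation. This consists of the triples in which every $\eta(<)$ satisfies $R$ on the first $k$ variables.

\begin{lemma}\label{lem:reduction}
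There is a polynomial-time many-one reduction from $\CSP(\Gamma)$ to $\CSP(\mathbb Y)$.
\end{lemma}
\begin{proof}
Take an instance with variable set $V$, and eliminate its equality constraints. Introduce a variable $a_{\bar v}$ for each $\bar v\in V^m$. Impose $a_{\bar u}\circ i=a_{\bar v}\circ j$ whenever $\bar u\circ i=\bar v\circ j$. For every constraint $R(v_1,\dots,v_k)$, impose the corresponding unary relation on some $a_{\bar v}$ such that $\bar v$ begins with $v_1,\dots,v_k$.

If the instance has a solution, it has an ordered nested solution $y$. Take the restrictions of its skeleton. Let each $\omega_t$ be the generator given by the order of $y$. Let $\eta(<)$ be the result of applying $r$ to the restriction of $y$ ordered by $<$. This solves the new instance.

Conversely, the skeletons in a solution of the new instance fit together to a system of atoms on $V$. Choose any order $<$ on the atoms of each sort. The assignments $\eta(<)$ agree on overlaps. By the choice of $m$, they are the restrictions of one assignment on $V$, and this assignment satisfies all constraints.
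\end{proof}

\subsection{Polymorphisms of the finite template}

\begin{prop}\label{prop:Y}
The structure $\mathbb Y$ has a retract with a cyclic polymorphism.
\end{prop}
\begin{proof}
Let $F$ be a plain canonical function whose diagonal fixes nested skeletons, with its output ordered as in setting (B). We define $F^Y$ on triples $(\Sigma_i,\omega_i,\eta_i)$ as follows. The new skeleton is $F(\Sigma_1,\dots,\Sigma_n)$. The new $\omega_t$ is the integral over $\omega_1,\dots,\omega_n$ of the output order on the sort $t$, viewed as a generator. The new $\eta$ is
\[\eta(<)=\int r_<\,F\bigl(\eta_1(<_1),\dots,\eta_n(<_n)\bigr)\,d\omega_1(<_1)\cdots d\omega_n(<_n),\]
where $r_<$ orders its argument by $<$ and then applies $r$.

Restriction of variables is a homomorphism between the algebras $(C_\Sigma;c)$, so $F^Y$ is well defined and preserves the binary relations. It preserves the unary relations because $\eta(<)$ is generated by values of the $\eta_i$. Thus $F^Y$ is a polymorphism of $\mathbb Y$. It acts on the pairs $(\Sigma,\omega)$. This action is idempotent, because on equal skeletons the output order of each sort is that of one argument.

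We need three more polymorphisms of this kind. The first is a variant $g^*$ of $g^Y$. For each $i$, order the standard atoms of $g$ first by the $i$-th argument, and let $\omega^{(i)}_t$ be the resulting integral. The operation $g^*$ uses $\omega_t=c(\omega^{(1)}_t,\dots,\omega^{(p)}_t)$. On triples with a common skeleton, it acts on the components $\omega$ as $c$ does.

The second is an operation $M(z;x_1,\dots,x_p)$. Its first two components are those given by the canonical function $d(f(x_1,z),\dots,f(x_p,z))$. To define the third, put $w_i=f^Y(x_i,z)$. Orderings $<_0$ of $z$ and $<_i$ of $x_i$ induce a canonical ordering $<_i'$ of $w_i$, in which the standard atoms are compared first by $<_0$. Put
\[\eta(<)=\int r_<\,d\bigl(\eta_{w_1}(<'_1),\dots,\eta_{w_p}(<'_p)\bigr)\,d\omega_z(<_0)\,d\omega_{x_1}(<_1)\cdots d\omega_{x_p}(<_p).\]
The third operation, $M'(z;x_1,\dots,x_p)$, is defined in the same way from $f(z,x_i)$ and $w_i=f^Y(z,x_i)$. Here too the standard atoms are compared first by $<_0$.

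Suppose that all arguments have the same pair $(\Sigma,\omega)$. Then every $<_i'$ equals $<_0$. By Corollary~\ref{cor:d} and the definitions, we obtain the following.
\begin{quote}
$(\dagger)$\quad On such arguments, $M$ and $M'$ are cyclic in $x_1,\dots,x_p$, and $M(z;x,\dots,x)=M'(x;z,\dots,z)$.
\end{quote}

Consider the clone generated by all these polymorphisms. Choose a unary member $u$ with $u\circ u=u$ and with minimal image $Y_0$. For every member $F$, the map $a\mapsto uF(a,\dots,a)$ permutes $Y_0$. Composing $uF$ with the inverse of this permutation gives an idempotent polymorphism of the retract $\mathbb Y_0$ induced on $Y_0$. This does not change the action on the pairs $(\Sigma,\omega)$. It also preserves $(\dagger)$, since $M$ and $M'$ have the same diagonal.

The resulting idempotent algebra on $Y_0$ has a chain of three congruences: having the same labels, having the same skeleton, and having the same pair $(\Sigma,\omega)$. There is no trivial pair at any level of this chain.
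\begin{itemize}
\item The algebra of label tuples has a cyclic term, by Proposition~\ref{prop:labels}.
\item On the skeletons with given labels, $f$ intersects the sets of equalities, by Proposition~\ref{prop:inj}. So it is commutative there.
\item On the pairs $(\Sigma,\omega)$ with given $\Sigma$, the operation $g^*$ is cyclic.
\item On the triples with given $(\Sigma,\omega)$, the identities $(\dagger)$ hold. Projections cannot satisfy them: cyclicity would make both $M$ and $M'$ the first projection, contradicting the last identity.
\end{itemize}
Hence the algebra has no trivial pair, and Theorem~\ref{thm:finite} gives a cyclic term.
\end{proof}

\section{Summary}\label{sect:summary}

\subsection{Proof of the complexity dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The problem $\CSP(\Gamma)$ is in NP, since one can guess an assignment and check it against the forbidden substructures of $\Delta$. In the first case of Theorem~\ref{thm:BP} it is therefore NP-complete.

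In the second case, bring $\Gamma$ into the normal form of Proposition~\ref{prop:normal}. This changes neither the CSP nor the model-complete core, so (S) holds. By Lemma~\ref{lem:reduction} and Proposition~\ref{prop:Y}, $\CSP(\Gamma)$ reduces to the CSP of a finite structure with a cyclic polymorphism. That problem is in P by Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
A free structure is the union of its orbits, and a finite structure is a union of empty products. So both are product structures. A reduct of a product structure is again one.

Let $\Gamma_1,\Gamma_2$ be product structures over $\Delta_1,\Delta_2$. The disjoint union of $\Delta_1$ and $\Delta_2$, with predicates for the two parts, is free. The disjoint union, the full product and the lexicographic product of $\Gamma_1$ and $\Gamma_2$ are product structures over it. So Theorem~\ref{thm:main} applies to $\Gamma$.
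\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:main} also applies to every finite signature structure that is homomorphically equivalent to a product structure. The reducts of the semigeneric digraph give an example that uses relations between the factors. This digraph is the generic orientation of a complete multipartite graph in which any two vertices of one part send an even number of arcs to any two vertices of another part.

Let $\Delta$ have two sorts $A$ and $B$, with a generic oriented graph on $A$ and a generic relation $R\subseteq B\times A$. For each arc $a\to a'$, draw an arc from $(a,b)$ to $(a',b')$ if $R(b,a')\Leftrightarrow R(b',a)$, and the opposite arc otherwise. Every finite subgraph of the semigeneric digraph arises in this way, on a tuple whose first coordinates are pairwise equal or adjacent.

Now take a finite signature reduct of the semigeneric digraph, and interpret its quantifier-free definitions on such tuples. This gives a product structure on $A\times B$. Completing the oriented graph on $A$ to a tournament shows that this product structure is homomorphically equivalent to the reduct. So the dichotomy holds for these reducts as well.

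\section{Outlook}\label{sect:outlook}
Definition~\ref{def:product} requires the orbits within each product to be distinct. The theorem therefore does not cover all structures interpretable in a free structure, such as arbitrary invariant structures on the edges of a Henson graph. The restriction enters through Lemma~\ref{lem:support}. If a record has two atoms of the same sort, even the skeleton produced by a canonical function can depend on their order. Removing the restriction is the natural next problem.

A second problem is to allow ordered factors, for example the product of $(\mathbb Q;<)$ with the random graph. There the order is part of the solution, so it cannot be averaged away as in Section~\ref{sect:csp}.

\end{document}
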